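\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ps}{\mathsf{p}}
\newcommand{\tO}{\tilde{O}}

\title{The worst-case covariance of cyclic shifts in the fast computation of p-values for permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Droz's algorithm estimates the p-value $p$ of the permutation test for Pearson's correlation by evaluating all $n$ cyclic shifts of a random permutation at once. He bounded the average covariance of two shifts by $O(p/n)$ and asked whether it can be positive.

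We show that it can, for every composite $n\geq 6$, and we find the optimal form of his bound. The largest possible ratio of the covariance to $p(1-p)$ is $(3+o(1))n^{-3}$ for even $n$ and $(80+o(1))n^{-5}$ for odd multiples of $3$. For fixed $r$, it is $O(n^{-r})$ when $n$ has no prime factor below $r$. For one-sided two-sample tests we go further. When $n\geq 10$, positive covariance occurs if and only if $n$ is composite. When the least prime factor $r$ of $n$ is fixed, the largest ratio is asymptotic to $\frac{(r-1)(2r)!}{2r^2}n^{1-2r}$. The examples are elementary. The proof that they are extremal reduces the problem to the cycles formed by the most extreme observations.
\end{abstract}

\section{Introduction}
A Monte-Carlo algorithm can often save time by producing its samples in correlated batches. One then has to know how much accuracy the correlation costs. Droz \cite{Droz} used the fast Fourier transform to produce $n$ samples for a permutation test in time $O(n\log n)$, and proved that the cost is at most a constant factor in the variance. He found no input with any cost at all, and asked for a proof that none exists or for a counterexample.

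We give counterexamples and determine their worst cost asymptotically. The answer depends on the least prime factor of the sample size.

Section \ref{s:main} states the results and gives the examples. Section \ref{s:cov} proves the upper bounds, using estimates established in Sections \ref{s:upper}, \ref{s:weight} and \ref{s:corner}. Section \ref{s:app} draws consequences for the algorithm.

\subsection{The covariance of cyclic shifts}
Let $U,V\in\mathbb{R}^n$ and $t\in\mathbb{R}$, and let $p=\Prob(\sigma U\cdot V\geq t)$ for $\sigma$ uniform in the symmetric group $\Sym_n$. Fix an $n$-cycle $\lambda$. For $\sigma_1,\sigma_2\in\Sym_n$ and $k\in\{1,\dots,n-1\}$ independent and uniform, put
$$\C=\Cov\big(1_{\geq t}(\sigma_1U\cdot\sigma_2V),\,1_{\geq t}(\sigma_1U\cdot\lambda^k\sigma_2V)\big).$$
One iteration of the algorithm returns the average $x$ of $1_{\geq t}(\sigma_1U\cdot\lambda^k\sigma_2V)$ over $0\leq k<n$. For $0<p<1$,
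\begin{equation}\label{e:var}
\Var(x)=\frac{p(1-p)}{n}\Big(1+(n-1)\frac{\C}{p(1-p)}\Big).
\end{equation}
An iteration is thus at least as good as $n$ independent samples exactly when $\C\leq0$.

To our knowledge, the bound $\C\leq O(p/n)$ of \cite[Theorem 3.1]{Droz} has not been improved, and the sign question has remained open. Droz's proof bounds eigenvalues by means of the character estimate of Fomin and Lulov \cite{FL}. Swanson \cite{Swanson} studied essentially the same eigenvalues in connection with the major index of tableaux. For large $n$, one of the representations $(n-2,2)$ and $(n-2,1,1)$ has a positive eigenvalue of order $n^{-2}$, so bounds on eigenvalues cannot give our results. In the related setting of MinHash, Li and Li \cite{LiLi} proved that cyclic shifts do lower the variance.

We borrow two ideas from the analysis of Boolean functions. They are the use of Khintchine's inequality for threshold functions, as in Gotsman and Linial \cite{GL}, and the hypercontractive inequality of Filmus, Kindler, Lifshitz and Minzer \cite{FKLM}.

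\section{Main results}\label{s:main}
Let $\Gamma(n)$ be the maximum of $\C/(p(1-p))$ over all $U,V,t$ with $0<p<1$. Let $\Gamma_2(n)\leq\Gamma(n)$ be the maximum when $U$ takes only two values. This is the case of one-sided two-sample tests, where $U$ marks the groups and $V$ holds arbitrary scores. Set
$$c_r=\frac{(r-1)(2r)!}{2r^2},\qquad\text{so that } c_2=3 \text{ and } c_3=80.$$

\begin{theorem}\label{t:examples}
We have $\Gamma(n)>0$ for every composite $n\geq6$. For $n\geq10$, we have $\Gamma_2(n)>0$ if and only if $n$ is composite.
\end{theorem}

\begin{theorem}\label{t:sharp}
The following hold as $n\to\infty$.
\begin{enumerate}
\item $\Gamma(n)=(3+o(1))n^{-3}$ for even $n$.
\item $\Gamma(n)=(80+o(1))n^{-5}$ for odd multiples $n$ of $3$.
\item For a fixed integer $r\geq2$, $\Gamma(n)\leq O(n^{-r})$ if $n$ has no prime factor below $r$.
\item For a fixed prime $r$, $\Gamma_2(n)=(c_r+o(1))n^{1-2r}$ if the least prime factor of $n$ is $r$.
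\end{enumerate}
In particular, $\C\leq(3+o(1))\,p(1-p)/n^3$ uniformly over all inputs.
\end{theorem}

Positive covariance also requires an extreme p-value.

\begin{theorem}\label{t:sign}
Fix $\epsilon>0$ and an integer $r\geq2$, and let $n$ be large enough. Then $\C<0$ whenever $\min(p,1-p)\geq n^{-2+\epsilon}$. If $n$ has no prime factor below $r$, then $\C<0$ also whenever $\min(p,1-p)\geq n^{1-r+\epsilon}$.
\end{theorem}

\begin{proof}[Proof of the lower bounds in Theorems \ref{t:examples} and \ref{t:sharp}]
Take $U=V$ and $t=U\cdot V$. By the equality case of Cauchy--Schwarz, two rearrangements of $V$ have scalar product at least $t$ exactly when they are equal. So $1/p$ is the number of distinct rearrangements. Let $N$ count the pairs $(k,W)$ where $1\leq k<n$ and $W$ is a rearrangement fixed by $\lambda^k$. Given $\sigma_1U=\sigma_2V$, the vector $\sigma_2V$ is still a uniform rearrangement. Hence
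$$\C=p^2\Big(\frac{N}{n-1}-1\Big).$$
For $V=(0,0,1,1,2,2)$ we get $N=6$, $p=1/90$ and $\C=1/40500$. Four zeros and four ones give $N=10>7$. Three values repeated three times each give $N=12>8$.

Now let $n\geq10$ be composite with least prime factor $r$, so that $n/r\geq5$. Let $V$ have $2r$ ones and $n-2r$ zeros. The $r-1$ shifts of order $r$ give
$$N\geq(r-1)\binom{n/r}{2}=\frac n2\Big(1-\frac1r\Big)\Big(\frac nr-1\Big)\geq n.$$
Thus $\C>0$. Since $p=1/\binom{n}{2r}$, we get $\C/p\geq(c_r+o(1))n^{1-2r}$ for fixed $r$.
\end{proof}

\section{The sharp covariance bound}\label{s:cov}
Assume $0<p<1$, and sort $U$ and $V$ in nondecreasing order. Put
$$T(\sigma)=\sum_iU_iV_{\sigma(i)},\qquad S=\{\sigma: T(\sigma)\geq t\}.$$
Replacing $S$ by its complement, a set of the same kind for $-U$, preserves $\C$. We therefore assume $p\leq1/2$. Under $\Prob_S$ and $\E_S$, the permutations $\sigma$ and $\tau$ are independent and uniform in $S$.

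For an irreducible orthogonal representation $\rho$ of dimension $d_\rho$, set
$$B_\rho=\E_S\chi_\rho(\tau^{-1}\sigma)=\|\E_S\rho(\sigma)\|^2\in[0,d_\rho],\qquad g_\rho=\frac1{n-1}\sum_{k=1}^{n-1}\chi_\rho(\lambda^k).$$
Unmarked norms of matrices and arrays are Euclidean. After a change of variables, $\C$ is the covariance of $1_S(\pi)$ and $1_S(\pi\pi')$, where $\pi$ is uniform and $\pi'$ is an independent uniform conjugate of $\lambda^k$. The density of $\pi'$ with respect to the uniform measure is $\sum_\rho g_\rho\chi_\rho$. This and the formula for the regular character give
\begin{equation}\label{e:spec}
\C=p^2\sum_{\rho\neq1}g_\rho B_\rho,\qquad p(1-p)=p^2\sum_{\rho\neq1}d_\rho B_\rho .
\end{equation}

For a fixed partition $\nu$ of $j$, we write $\bar\nu=(n-j,\nu)$. Then $d_{\bar\nu}=(1+o(1))d_\nu n^j/j!$. Let $s_\nu$ and $\ps_\ell$ denote the Schur functions and the power sums, with the Hall scalar product, and let $\Omega=\exp(-\sum_\ell\ps_\ell/\ell)$. For $n\geq2j$, the value of $\chi_{\bar\nu}$ on a permutation with $m_\ell$ cycles of each length $\ell$ is $\langle s_\nu,\Omega\prod_\ell(1+\ps_\ell)^{m_\ell}\rangle$ \cite[I.7, Example 14]{Mac}. With Euler's function $\varphi$, this gives
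\begin{equation}\label{e:g}
g_{\bar\nu}=\frac1{n-1}\sum_{\ell\mid n,\ \ell>1}\varphi(\ell)\big\langle s_\nu,\Omega\,(1+\ps_\ell)^{n/\ell}\big\rangle.
\end{equation}

From now on, implied constants and rates of convergence may depend on the fixed parameters, but never on $U,V,t$. The notation $\tO$ also hides a fixed power of $\log n$. The next theorem is the heart of the article.

\begin{theorem}\label{t:core}
Fix integers $K\geq1$ and $D\geq K+2$, and suppose $n^{-K}\leq p\leq1/2$. Let $w_2,\dots,w_D\geq0$ satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] $w_3\leq2$, and $w_\ell\leq1$ for $\ell\neq3$;
\item[(b)] $U$ takes two values, and $w_\ell\leq\ell-1$ for all $\ell$.
\end{enumerate}
Put $\theta_\ell=\frac n{n-1}w_\ell$ and $h_\nu=\big\langle s_\nu,\Omega\,(1+\sum_{\ell=2}^D\theta_\ell\ps_\ell/\ell)\big\rangle$. Then, for large $n$,
$$\sum_{1\leq|\nu|\leq D}h_\nu B_{\bar\nu}\leq-\frac1{n(\log n)^{O(1)}}.$$
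\end{theorem}

\subsection{The idea and the proof}
The covariance measures whether $\tau^{-1}\sigma$ has the cycle type of a shift more often than a uniform permutation does. If $S$ is small, then $\sigma$ and $\tau$ may both have to match extreme components of $U$ with extreme components of $V$. This creates short cycles in $\tau^{-1}\sigma$. A fixed point excludes every shift, whereas cycles of length $r$ favor the shifts of order $r$.

The numbers $h_\nu$ model the terms of (\ref{e:g}) that involve at most one short cycle. Theorem \ref{t:core} says that their total contribution is negative. The first term left over comes from two cycles of length $r$, as in our examples.

\begin{definition}
Let $L=\lfloor e^{\sqrt{\log n}}\rfloor$, and let $R$ consist of the $L$ smallest and the $L$ largest elements of $\{1,\dots,n\}$. A \emph{corner cycle} is a cycle of $\tau^{-1}\sigma$ whose set of elements $I$ satisfies $I\subseteq R$ and $\sigma(I)\subseteq R$. Let $Z_\ell$ count the corner cycles of length $\ell$, and put
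$$Z=\sum_\ell\ell Z_\ell,\qquad\psi_\nu=\Big\langle s_\nu,\prod_\ell(1+\ps_\ell)^{Z_\ell}\Big\rangle.$$
\end{definition}

Thus $\psi_\nu$ is the sum of $\chi_\nu$ over the cycle types of all collections of corner cycles of total length $|\nu|$. Write $a=B_{(n-1,1)}$. Theorems \ref{t:weight} and \ref{t:corner} will show that
\begin{equation}\label{e:inputs}
1/a=\tO(n),\qquad \E_SZ_1\leq(1+o(1))a,\qquad B_{\bar\nu}=\E_S\psi_\nu+o(a)\quad(2\leq|\nu|\leq D).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:core}]
Let $\mathcal{A}_\ell$ be the event that there is exactly one corner cycle and that its length is $\ell$. The adjoint of multiplication by $\Omega$ is the substitution $\ps_\ell\mapsto\ps_\ell-1$. Consequently
$$\sum_\nu h_\nu\psi_\nu=\Big\langle1+\sum_{\ell=2}^D\theta_\ell\ps_\ell/\ell,\ \prod_\ell\ps_\ell^{Z_\ell}\Big\rangle=1_{Z=0}+\sum_{\ell=2}^D\theta_\ell1_{\mathcal{A}_\ell}.$$
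The terms with $|\nu|>D$ vanish unless $Z>D$. In that case $\sigma$ maps $D+1$ elements of $R$ into $R$, so $\Prob_S(Z>D)=O(n^K(L^2/n)^{D+1})\leq n^{-3+o(1)}$. The terms with $|\nu|\leq D$ are always $O(L^D)$. Since $h_\emptyset=1$ and $h_{(1)}=-1$, we obtain from (\ref{e:inputs})
\begin{equation}\label{e:form}
\sum_{1\leq|\nu|\leq D}h_\nu B_{\bar\nu}=-a+\E_SZ_1-\Prob_S(Z>0)+\sum_{\ell=2}^D\theta_\ell\Prob_S(\mathcal{A}_\ell)+o(a).
\end{equation}
We claim that, for a constant $c\in(0,1)$,
\begin{equation}\label{e:claim}
\sum_{\ell=2}^D\theta_\ell\Prob_S(\mathcal{A}_\ell)\leq(1-c)\Prob_S(Z>0)+o(a).
\end{equation}
As $\E_SZ_1\leq D\Prob_S(Z>0)+o(a)$, the claim bounds (\ref{e:form}) by $-a+(1-c/D)\E_SZ_1+o(a)$. This is at most $-(c/D-o(1))a$, which proves the theorem.

\emph{Case (a).} Call a set of permutations an \emph{upper set} if it is closed under exchanging $\sigma(i)$ and $\sigma(i')$ whenever $i<i'$ and $\sigma(i)>\sigma(i')$. Such an exchange cannot lower $T$, so $S$ is an upper set. Let $\gamma_\ell$ be the largest probability that $\pi_2^{-1}\pi_1$ is an $\ell$-cycle, for $\pi_1,\pi_2$ independent and uniform in nonempty upper sets $A_1,A_2\subseteq\Sym_\ell$.

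Both sets contain the identity, so $\gamma_\ell<1$ for $\ell\geq2$. In $\Sym_3$, the quotient is a $3$-cycle exactly when $\pi_1,\pi_2$ are distinct and of equal parity. The numbers of even and odd elements of an upper set of $\Sym_3$ differ by at most one. There are thus at most $(|A_1||A_2|+1)/2-1$ such pairs, and $\gamma_3<1/2$.

Now condition on $Z=\ell$, on the union $I$ of the corner cycles, and on $\sigma,\tau$ outside $I$. This fixes $J=\sigma(I)=\tau(I)\subseteq R$. Every pair of bijections $I\to J$ that completes $\sigma,\tau$ to elements of $S$ is compatible with the conditioning. The two restrictions are therefore independent and uniform in two upper sets of $\Sym_\ell$. Hence $\Prob_S(\mathcal{A}_\ell)\leq\gamma_\ell\Prob_S(Z=\ell)$, and (\ref{e:claim}) follows for large $n$.

\emph{Case (b).} The set $S$ is invariant under permuting the indices within each of the two groups defined by $U$. If $i$ is in the larger group, then $\Prob_S(\sigma(i)\in R)=O(L/n)$. So a corner cycle meets that group with probability $O(L^3/n^2)=o(a)$.

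Let $A$ be the intersection of $R$ with the other group, and put $m=|A|$. Condition on $\sigma$ and on the set $\tau(A)$. Suppose that $s\geq1$ indices $i\in A$ satisfy $\sigma(i)\in R\cap\tau(A)$; if there are none, $A$ contains no corner cycle. On these indices, $\tau^{-1}\sigma$ is a uniform injection into $A$, and its cycles are the corner cycles contained in $A$.

Reveal the values of this injection one by one. At each step exactly one available value closes a cycle, so there is no cycle with probability $\prod_{k<s}(1-\frac1{m-k})=1-s/m$. Put $b_\ell=\binom s\ell/\binom m\ell$ for $\ell\leq s$, and $b_\ell=0$ otherwise. The expected number of $\ell$-cycles is $b_\ell/\ell$. Applying the previous formula to the remaining indices, we see that the injection has just one cycle, of length $\ell$, with probability $(b_\ell-b_{\ell+1})/\ell$. The sum of the $b_\ell-b_{\ell+1}$ is $b_1=s/m$, the probability of having a cycle. Therefore
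$$\sum_\ell\ell\,\Prob_S(\mathcal{A}_\ell)\leq\Prob_S(Z>0)+o(a).$$
Since $\theta_\ell\leq(1-\frac1{2D})\ell$ for large $n$, this gives (\ref{e:claim}).
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorems \ref{t:examples}, \ref{t:sharp} and \ref{t:sign}]
If $U$ takes two values, Young's rule gives $B_\rho=0$ unless $\rho$ has at most two rows. If $n$ is prime, every $\lambda^k$ in the definition of $g_\rho$ is an $n$-cycle, so $g_\rho=0$ unless $\rho$ is a hook. When both hold, (\ref{e:spec}) reads $\C=-p^2a\leq0$. This completes Theorem \ref{t:examples}.

Fix $r\geq2$ and let $n$ have no prime factor below $r$. Call $\rho$ \emph{$D$-large} if its first row and first column are both shorter than $n-D$. For fixed $D$, the dimension of such a representation is at least a positive constant times $n^{D+1}$ \cite{Rasala}. The Fomin--Lulov estimate implies $|\chi_\rho(\lambda^k)|\leq3\sqrt{nd_\rho}$ for $1\leq k<n$ \cite[Section 6]{Droz}. By (\ref{e:spec}), the $D$-large representations contribute $O(pn^{-D/2})$ to $\C$. There are $O(1)$ others, and each contributes at most $p^2d_\rho^2=O(p^2n^{2D})$. Taking $D=4r$ gives $\C=O(pn^{-2r})$ when $p<n^{-10r}$, which is negligible for all our claims.

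So let $K=10r$, $D=K+2$ and $p\geq n^{-K}$. By Lemma \ref{l:sign}, the representations with a first column of length at least $n-D$ contribute $pn^{-\omega(1)}$. For any $w$ allowed in Theorem \ref{t:core}, Equation (\ref{e:spec}) now gives
\begin{equation}\label{e:final}
\C\leq-\frac{p^2}{n(\log n)^{O(1)}}+\mu\,p(1-p)+O(pn^{-2r}),\qquad\mu=\max_{1\leq|\nu|\leq D}\frac{|g_{\bar\nu}-h_\nu|}{d_{\bar\nu}}.
\end{equation}
We take $w_\ell=0$ if $\ell\nmid n$. Then
$$g_{\bar\nu}-h_\nu=\frac1{n-1}\sum_{\ell\mid n,\ 2\leq\ell\leq D}\Big[(\varphi(\ell)-w_\ell)\frac n\ell\langle s_\nu,\Omega\ps_\ell\rangle+\varphi(\ell)\sum_{k\geq2}\binom{n/\ell}k\langle s_\nu,\Omega\ps_\ell^k\rangle\Big].$$
The term containing $\ps_\ell^k$ vanishes for $|\nu|<k\ell$. Otherwise, after division by $d_{\bar\nu}$, it is $O(n^{k-1-|\nu|})$. For $|\nu|=k\ell$, its scalar product is a value of $\chi_\nu$, of modulus at most $d_\nu$. Hence every term with $k\geq2$ contributes $O(n^{-2r})$, except for the term $k=2$, $\ell=r$ when $|\nu|=2r$. That term contributes at most $(c_r+o(1))n^{1-2r}$.

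For two-sample tests, take $w_\ell=\varphi(\ell)$ for $\ell\mid n$. No term with $k=1$ remains, which proves part 4 of Theorem \ref{t:sharp}.

In general, for $\ell\mid n$, take $w_\ell=2$ if $\ell=3$ and $w_\ell=1$ otherwise. The remaining terms with $k=1$ have $\ell\geq\max(4,r)$ and contribute $O(n^{-\ell})$. This proves parts 1 and 3. For $r=3$, the only such term that is not $O(n^{-6})$ has $\ell=|\nu|=5$. It contributes at most $(\frac35\cdot5!+o(1))n^{-5}=(72+o(1))n^{-5}$. The term of size $80n^{-5}$ occurs only for $|\nu|=6$, so $\mu\leq(80+o(1))n^{-5}$, which proves part 2.

Finally, we have shown that $\mu=O(n^{-\max(3,r)})$. In the ranges of Theorem \ref{t:sign}, the negative term of (\ref{e:final}) therefore dominates.
\end{proof}

\section{Upper sets on the board}\label{s:upper}
Throughout Sections \ref{s:upper}--\ref{s:corner}, $K$ and $D$ are fixed, $n$ is large, and $n^{-K}\leq p\leq1/2$.

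We view $\sigma$ as the set of its \emph{points} $(i,\sigma(i))$ on an $n\times n$ board, where $i$ is the row and $\sigma(i)$ the column. A \emph{pattern} is a tuple of cells with distinct rows and distinct columns. For a tuple $\eta$ of cells, put
$$P(\eta)=\Prob_S(\eta\subseteq\sigma),\qquad X_\eta=\prod_{e\in\eta}X_e,\qquad\text{where } X_e=1_{e\in\sigma}-\tfrac1n.$$
The character of $(n-1,1)$ is the number of fixed points minus one, so
$$a=\sum_e\big(P(e)-\tfrac1n\big)^2.$$
The \emph{depth} of $x\in[1,n]$ is $\delta(x)=\min(x,n+1-x)$, and the depth of a pair is $\delta(x,y)=\delta(x)\delta(y)$. There are $O(z\log n)$ cells of depth at most $z$. An event is \emph{overwhelming} if its probability is $1-n^{-\omega(1)}$. An event that is overwhelming for the uniform measure is also overwhelming for $\Prob_S$.

\begin{lemma}\label{l:cell}
There is a function $\kappa(e)=\tO(1/n+1/\delta(e))$ such that $P(\eta,e)\leq\kappa(e)P(\eta)+n^{-10D}$ for all patterns $(\eta,e)$ of length at most $D$.
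\end{lemma}
\begin{proof}
We may assume $P(\eta)\geq n^{-10D}$. Condition on $\eta\subseteq\sigma$ and delete the rows and columns of $\eta$. This leaves an upper set of density $n^{-O(1)}$, and changes depths by bounded factors. It thus suffices to bound $P(e)$ for an arbitrary upper set $S$ of density $n^{-O(1)}$. Write $e=(i,j)$. Reversing the order of both rows and columns if necessary, assume $i\leq(n+1)/2$.

Let $e\in\sigma\in S$. Call $(i',j')$ a \emph{destination} if exchanging the rows $i,i'$ and then the columns $j,j'$ produces an element $\sigma'$ of $S$. Then $(i',j')$ is a point of $\sigma'$, and together with $\sigma'$ it determines $\sigma$. So for every set $W$ of cells,
\begin{equation}\label{e:switch}
\E_S\big[1_{e\in\sigma}\cdot\#\{\text{destinations in }W\}\big]\leq\E_S|\sigma\cap W|.
\end{equation}

Suppose $j\leq(n+1)/2$, and take $W=\{1,\dots,i\}\times\{1,\dots,j\}$. Choose $i'=i$, or any $i'<i$ with $\sigma(i')>j$. Choose $j'=j$, or any $j'<j$ with $\sigma^{-1}(j')>i$. Each nontrivial exchange then undoes an inversion, so $(i',j')$ is a destination. By hypergeometric tail bounds, with overwhelming probability there are at least $i/\log^2n$ choices of $i'$ and $j/\log^2n$ choices of $j'$, and $|\sigma\cap W|\leq2ij/n+\log^2n$. Now (\ref{e:switch}) gives $P(e)=\tO(1/n+1/(ij))$.

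Suppose $j>(n+1)/2$, and let $W$ be the whole board. With overwhelming probability, at least $n/5$ points have row greater than $i$ and column less than $j$. Any two of them give a destination, formed by the smaller of their rows and the column of the other point. These destinations are distinct, so (\ref{e:switch}) gives $P(e)=O(1/n)$.
\end{proof}

We will use the consequences $\sum_e\kappa(e)^2=\tO(1)$ and $a=\tO(1)$. The next lemma strengthens the bound $n!/n$ on the discrepancy of $S$ from \cite[Section 4]{Droz}.

\begin{lemma}\label{l:sign}
For all $U,V,t$, we have $|\sum_{\sigma\in S}\sgn\sigma|=O(n^{n/2+2}\log n)$. If $p\geq n^{-K}$ and the first column of $\rho$ has length at least $n-D$, then $B_\rho=n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
A linear threshold function of $N$ Boolean variables can be realized with integer weights and threshold of size $2^{O(N\log N)}$ \cite{MTT}. Applying this to the $n^2$ variables $1_{e\in\sigma}$, we can write $1_S(\sigma)=1_I(\sum_im_{i\sigma(i)}\bmod Q)$. Here the $m_{ij}$ are integers, $I$ is an interval of $\mathbb{Z}/Q$, and $\log Q=O(n^2\log n)$. The Fourier coefficients of $1_I$ have absolute sum $O(\log Q)$. For each character $\phi$ of $\mathbb{Z}/Q$, Hadamard's inequality gives
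$$\Big|\sum_\sigma\sgn(\sigma)\,\phi\Big(\sum_im_{i\sigma(i)}\Big)\Big|=|\det(\phi(m_{ij}))|\leq n^{n/2}.$$
This proves the first claim.

In the second claim, $\rho$ occurs in the tensor product of $\sgn$ with the action on $D$-tuples of distinct indices. Average this representation over $S$. Up to sign, each entry of the result is a sum of the kind just bounded, for $n-D$ in place of $n$, divided by $|S|\geq n^{-K}n!$.
\end{proof}

\section{Weight estimate for the standard representation}\label{s:weight}
\begin{theorem}\label{t:weight}
We have $1/a=\tO(n)$.
\end{theorem}
\begin{proof}
Call the half-integers between $1$ and $n$ \emph{gaps}. Give a pair of gaps $(x,y)$ the mass
$$m(x,y)=(U_{x+1/2}-U_{x-1/2})(V_{y+1/2}-V_{y-1/2})\geq0.$$
The \emph{rectangle} of two points of $\sigma$ consists of the $(x,y)$ with $x$ between their rows and $y$ between their columns. Exchanging the two columns changes $T$ by the mass of the rectangle, up to sign. The pair of points is \emph{pivotal} if $\sigma\in S$ and the exchange leads out of $S$.

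Let $N_{xy}$ count the points with row less than $x$ and column less than $y$. Counting the points in the four quadrants shows that the decrease of $N_{xy}$, summed over all $\binom n2$ exchanges, equals $n\sum_{i<x,\,j<y}X_{(i,j)}$. When we average over $S$, the exchanges that stay in $S$ cancel. A pivotal exchange decreases $N_{xy}$ by one if its rectangle contains $(x,y)$, and preserves it otherwise. The rows and columns of $X$ sum to zero, so we may apply Cauchy--Schwarz on the smallest quadrant. This gives
\begin{equation}\label{e:piv}
\E_S\#\{\text{pivotal pairs whose rectangle contains }(x,y)\}\leq n\sqrt{a\,\delta(x,y)}.
\end{equation}

\emph{Reduction to cubes.} Independently of $\sigma$, choose a uniform pairing of the rows into $\lfloor n/2\rfloor$ pairs. Each pair of rows is chosen with probability at most $1/(n-1)$. The corresponding transpositions generate a group $H$, whose cosets are cubes. Let $q$ be the density of $S$ in $\sigma H$. Let $u_k$ be the mass of the rectangle of the $k$-th pair, which is constant on the cube.

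Two suitable conjugates of $H$ contain between them all adjacent transpositions. So in a nontrivial irreducible representation, the vectors fixed by $H$ span at most half of the dimension. By Schur's lemma, the projection onto $H$-invariant functions, averaged over $H$, has norm at most $1/2$ on functions of mean zero. For uniform $\sigma\in\Sym_n$, it follows that $\E q(1-q)\geq p(1-p)/2$.

On a cube, $T$ is a constant plus $Y/2$, where $Y=\sum_ku_k\varepsilon_k$ with uniform signs $\varepsilon_k$. The integral of $Y$ over its top $q$-quantile is concave in $q$. It vanishes at $0$ and $1$, and equals $\E|Y|/2$ at $1/2$. Khintchine's inequality $\E|Y|\geq\|u\|/\sqrt3$ therefore gives, on the cube,
$$\E\sum_{k\text{ pivotal}}u_k=\E[1_SY]\geq q(1-q)\|u\|/\sqrt3.$$
We average over cubes and pairings, with the convention $0/0=0$, and obtain
\begin{equation}\label{e:cube}
\E_S\sum_{k\text{ pivotal}}\frac{u_k}{\|u\|}\geq\frac{1-p}{2\sqrt3}\geq\frac17.
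\end{equation}
It remains to bound the left side by $\tO(\sqrt{an})+o(1)$. Call $(x,y)$ \emph{shallow} if $\delta(x,y)\leq n\log^2n$.

\emph{Rectangles with no shallow element.} Divide the gaps on each side of the middle into intervals on which $\delta\in[x_0,2x_0)$, with $x_0$ a power of two. Products of such intervals form $O(\log^2n)$ boxes. Consider a box $Q$ of positive mass, with parameters $x_0,y_0$, that contains a non-shallow element. Then $x_0y_0\geq\frac14n\log^2n$.

There are $x_0$ rows on one side of $Q$ and at least $n/3$ on the other, and likewise for columns. With overwhelming probability, the outer $x_0\times y_0$ block holds at least $x_0y_0/(2n)$ points and the diagonally opposite block at least $n/10$. Reveal in turn the partners of $\lfloor x_0y_0/(10n)\rfloor$ as yet unpaired points of the first block. Each partner lies in the second block with conditional probability at least $1/20$, and then the rectangle contains $Q$. By Chernoff's bound, with overwhelming probability $\|u\|\geq c\,m(Q)\sqrt{x_0y_0/n}$, where $c>0$ is absolute.

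By (\ref{e:piv}), the mass lying in $Q$ then contributes $O(\sqrt{an})$ to (\ref{e:cube}). The exceptional events contribute $o(1)$, because the sum in (\ref{e:cube}) never exceeds $\sqrt n$. The total for these rectangles is $\tO(\sqrt{an})+o(1)$.

\emph{Rectangles with a shallow element $(x,y)$.} Here we use only $u_k/\|u\|\leq1$. For $0<\xi<1$, choose a set $G$ of $O(\xi^{-1}\log n)$ gaps such that every gap $x$ satisfies $x^-\leq x\leq x^+$ for some $x^\pm\in G$ within distance $\xi\delta(x)$ of $x$.

If the rectangle contains one of the four elements $(x^\pm,y^\pm)$, it contains an element of $G^2$ of depth at most $4n\log^2n$. By (\ref{e:piv}), these rectangles contribute $\tO(\xi^{-2}\sqrt{an})$.

Otherwise, either both rows lie between $x^-$ and $x^+$, or both columns lie between $y^-$ and $y^+$. Consider the first case, the second being symmetric. The rows are at distance at most $2\xi n$ and have depth at most $2\delta(x)$. One of the two columns has depth at most $\delta(y)$. So one of the two points has depth at most $2n\log^2n$. By Lemma \ref{l:cell}, the expected number of such points is $\tO(1)$, and each belongs to $O(\xi n)$ pairs of this kind. These rectangles therefore contribute $\tO(\xi)$.

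Taking $\xi$ to be a sufficiently large negative power of $\log n$ completes the proof.
\end{proof}

\section{Characters and corner cycles}\label{s:corner}
We use the following consequence of \cite[Theorem 1.4]{FKLM}. Let $f:\Sym_n\to\mathbb{R}$ be a polynomial of degree at most $\beta$ in the variables $1_{e\in\sigma}$. Suppose that $\E[f^2\mid\eta\subseteq\sigma]\leq b^2$ for every pattern $\eta$ of length at most $2\beta$. Then $(\E f^q)^{1/q}\leq q^{O(\beta^3)}b$ for every even $q$ with $n\geq q^{C\beta^2}$, where $C$ is an absolute constant. Expectations here and in the next lemma refer to the uniform measure.

\begin{lemma}\label{l:moment}
Fix $\beta\geq1$. Let $M$ be a real array indexed by the patterns of length $\beta$, and let $f=\sum_\zeta M(\zeta)X_\zeta$. For every event $A$ of probability at least $n^{-O(1)}$,
$$|\E[f\mid A]|=\tO\big(n^{-\beta/2}\|M\|+n^{(\beta-1)/2}\|M\|_\infty\big).$$
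\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{e:L2}
\E f^2=O(n^{-\beta}\|M\|^2).
\end{equation}
Suppose that $\zeta$ and $\zeta'$ contain $N$ distinct cells in all. Suppose that $u$ of these are \emph{isolated}, meaning that they occur once and share no line (row or column) with another cell. We claim that $\E X_\zeta X_{\zeta'}=O(n^{-N-u/2})$.

Each other cell gives a factor $X_e$ or $X_e^2$, of the form $O(1)1_{e\in\sigma}+O(1/n)$. Expand these factors. A nonzero term is the indicator of a pattern of some length $b$, with coefficient $O(n^{-(N-u-b)})$. The expectation of this indicator times the isolated factors is
$$n^{-b-u}\sum_{k=0}^u(-1)^{u-k}\binom ukG(b+k),\qquad G(k)=\prod_{l=0}^{k-1}(1-l/n)^{-1}.$$
The coefficient of $n^{-m}$ in $G(k)$ is a polynomial in $k$ of degree at most $2m$. The $u$-th difference of $G$ is thus $O(n^{-u/2})$, which proves the claim.

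Now fix $\zeta$. Consider the $\zeta'$ that have $v$ cells in common with $\zeta$ and, for $l=0,1,2$, have $v_l$ other cells with exactly $l$ lines used by $\zeta$. There are $O(n^{2v_0+v_1})$ of them. They satisfy $N=2\beta-v$ and
$$u\geq v_0+(\beta-v-v_1-2v_2)=2v_0-v_2.$$
Their contribution to $\sum_{\zeta'}|\E X_\zeta X_{\zeta'}|$ is $O(n^{v+v_0+v_1+v_2/2-2\beta})=O(n^{-\beta})$. Schur's test gives (\ref{e:L2}).

Next, condition on a pattern of length at most $2\beta$. Then $X=X'+\Delta$, where $X'$ is the centered matrix of the uniform permutation on the remaining board, and $\Delta$ is deterministic with $\sum_e|\Delta_e|=O(1)$. Substitute this in $f$. A term with $l\geq1$ factors $\Delta$ is a form in $X'$ of the same kind as $f$, of degree $\beta-l$, with coefficients $O(\|M\|_\infty)$. By (\ref{e:L2}), its $L^2$ norm is $O(n^{(\beta-l)/2}\|M\|_\infty)$. The term with $l=0$ has $L^2$ norm $O(n^{-\beta/2}\|M\|)$.

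The quoted theorem therefore applies with $b=O(n^{-\beta/2}\|M\|+n^{(\beta-1)/2}\|M\|_\infty)$ and $q=2\lceil\log n\rceil$. We conclude with H\"older's inequality, $|\E[f\mid A]|\leq\Prob(A)^{-1/q}(\E f^q)^{1/q}$.
\end{proof}

\begin{theorem}\label{t:corner}
We have $\E_SZ_1\leq(1+o(1))a$, and $B_{\bar\nu}=\E_S\psi_\nu+o(a)$ for $2\leq|\nu|\leq D$.
\end{theorem}
\begin{proof}
Put $E=R\times R$. Then $\E_SZ_1=\sum_{e\in E}P(e)^2\leq(\sqrt a+2L/n)^2$, so the first claim follows from Theorem \ref{t:weight}.

Let $j=|\nu|$. An array indexed by the patterns of length $j$ is a matrix acting on the space $\mathcal{M}$ of functions of $j$-tuples of distinct indices. We use three such matrices: $P$, its restriction $P^E$ to the patterns with all cells in $E$, and $\Phi(\eta)=\E_SX_\eta$. Note that $P$ is the average over $S$ of the action of $\sigma$ on $\mathcal{M}$.

\emph{Both sides are squared norms.} Let $\Pi$ be the orthogonal projection of $\mathcal{M}$ onto its constituents with a first row of length exactly $n-j$. The group $\Sym_j$ also acts on $\mathcal{M}$, by permuting positions. Let $\Pi_\nu=\frac{d_\nu}{j!}\sum_{\pi\in\Sym_j}\chi_\nu(\pi)\pi$ be its isotypic projection. By Pieri's rule, the range of $\Pi_\nu\Pi$ is $\bar\nu\otimes\nu$. This gives the first of the identities
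\begin{equation}\label{e:norms}
\|\Pi_\nu\Pi P\Pi\|^2=d_\nu B_{\bar\nu},\qquad\|\Pi_\nu P^E\|^2=d_\nu\E_S\psi_\nu.
\end{equation}
For the second, the scalar product of $\pi P^E$ and $P^E$ is the expected number of $j$-tuples in $R$ that $\sigma$ maps into $R$ and that $\tau^{-1}\sigma$ reorders according to $\pi$. Their underlying sets are unions of corner cycles, and each union of size $j$ has $j!$ orderings.

We will show that
\begin{equation}\label{e:goal}
\|P^E\|^2=\tO(a),\qquad\|\Phi-P^E\|^2=\tO(a/L).
\end{equation}
Let us see why this suffices. A function that ignores one position has only constituents with a first row longer than $n-j$, so $\Pi$ annihilates it. Expanding $X_\eta$ thus gives $\Pi P\Pi=\Pi\Phi\Pi$. The projection $1-\Pi$ has rank $O(n^{j-1})$ and, by transitivity, a constant diagonal. Its compression to the tuples in $R$ therefore has trace, and hence operator norm, $O(L^j/n)$. This gives $\|\Pi P^E\Pi-P^E\|^2=O(L^j/n)\|P^E\|^2$. Together with (\ref{e:goal}), we obtain $\|\Pi P\Pi-P^E\|^2=\tO(a/L)$. The two squared norms in (\ref{e:norms}) then differ by $\tO(a/\sqrt L)=o(a)$.

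\emph{Cells of small depth.} Let $F\supseteq E$ be the set of cells of depth at most $n^{5/6}$. By Theorem \ref{t:weight}, every quantity that is $\tO(n^{-7/6})$ is $O(a/L)$. Since $|F|/n^2=\tO(n^{-7/6})$, we have
$$\sum_{e\in F}P(e)^2\leq2a+2|F|/n^2=O(a).$$
Apply Lemma \ref{l:cell} to all cells of a pattern but one. For $1\leq\alpha\leq D$, this bounds the sum over patterns of length $\alpha$ in $F$:
\begin{equation}\label{e:F}
\sum_{\eta}P(\eta)^2=\tO(a).
\end{equation}
The first half of (\ref{e:goal}) follows. Moreover, cells outside $E$ have depth greater than $L$, so $\sum_{e\in F\setminus E}\kappa(e)^2=\tO(1/L)$. Because $j\geq2$, we can include any prescribed position among those to which Lemma \ref{l:cell} is applied. Hence $\|P^F-P^E\|^2=\tO(a/L)$, where $P^F$ is defined like $P^E$.

\emph{Cells of large depth.} Let $\eta$ be a pattern, possibly empty, with $P(\eta)\geq n^{-2D}$, and let $1\leq\beta\leq D-|\eta|$. For a $\beta$-tuple $\zeta$ of cells outside $F$ such that $(\eta,\zeta)$ is a pattern, put $M(\zeta)=\E_S[X_\zeta\mid\eta\subseteq\sigma]$. Put $M(\zeta)=0$ otherwise. Lemma \ref{l:cell} gives $\|M\|_\infty=\tO(n^{-5\beta/6})$. Lemma \ref{l:moment}, applied to $A=\{\sigma\in S:\eta\subseteq\sigma\}$, gives
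$$\|M\|^2=\E[f\mid A]=\tO\big(n^{-\beta/2}\|M\|+n^{-1/2-\beta/3}\big).$$
Solving this inequality, we get
\begin{equation}\label{e:deep}
\|M\|^2=\tO(n^{-1/2-\beta/3}).
\end{equation}

\emph{Comparison of $\Phi$ and $P^F$.} In each of the $j$ positions of $\Phi$, write
$$X_e=1_{e\in F}1_{e\in\sigma}+1_{e\notin F}X_e-\tfrac1n1_{e\in F}.$$
This splits $\Phi$ into $3^j$ arrays. Consider one that uses the three summands $\alpha$, $\beta$ and $\gamma$ times, respectively. If $\alpha=j$, it is $P^F$. Otherwise, let $\eta$ denote the cells in the $\alpha$ positions of the first kind. The entries with $P(\eta)<n^{-2D}$ contribute at most $n^{-2D}$ to the squared norm. By (\ref{e:F}) and (\ref{e:deep}), the other entries contribute at most a product of three factors:
\begin{itemize}
\item $\tO(a)$ if $\alpha\geq1$, and $1$ otherwise;
\item $\tO(n^{-1/2-\beta/3})$ if $\beta\geq1$, and $1$ otherwise;
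\item $(|F|/n^2)^\gamma=\tO(n^{-7\gamma/6})$.
\end{itemize}
Recall that $a=\tO(1)$. If $\gamma\geq1$ or $\beta\geq2$, the product is $\tO(n^{-7/6})$. In the remaining case, $\beta=1$ and $\alpha=j-1\geq1$, and the product is $\tO(an^{-5/6})$. Thus $\|\Phi-P^F\|^2=O(a/L)$, which completes the proof of (\ref{e:goal}).
\end{proof}

\section{Applications}\label{s:app}
Through (\ref{e:var}), our results compare one iteration of Droz's algorithm with $n$ independent samples.
\begin{enumerate}
\item For one-sided tests based on Pearson's or Spearman's correlation, the variance is multiplied by at most $1+(3+o(1))n^{-2}$. For even $n$, this is attained by a $2\times2$ table in Fisher's exact test.
\item For the one-sided Mann--Whitney, Fisher and difference-of-means tests, the variance never increases when $n$ is prime. When the least prime factor $r$ of $n$ is fixed, it is multiplied by at most $1+(c_r+o(1))n^{2-2r}$.
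\item For all these tests, with $\epsilon>0$ fixed and $n$ large, the variance strictly decreases when $p$ and $1-p$ are at least $n^{-2+\epsilon}$. For large prime $n$, any fixed negative power of $n$ may replace $n^{-2+\epsilon}$.
\end{enumerate}

\section{Conclusions}
The covariance of cyclic shifts can be positive, and the optimal general bound for it is $(3+o(1))p(1-p)/n^3$. We have not made the rates of convergence explicit.

Two questions remain when both $U$ and $V$ take more than two values. For large prime $n$, we have not excluded positive covariance when $p$ or $1-p$ is smaller than every power of $n$. For a fixed least prime factor $r\geq5$, we only place the order of $\Gamma(n)$ between $n^{1-2r}$ and $n^{-r}$. Case (a) of our proof would give $\Gamma(n)=(c_r+o(1))n^{1-2r}$ if $\gamma_\ell<1/(\ell-1)$ held for every prime $\ell$ with $r\leq\ell<2r$. For each $r$ this is a finite statement about upper sets, and we have verified it only for $r=2$ and $r=3$.

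\end{document}
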